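\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\zIP}{z_{IP}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\cone}{cone}

\title{An elementary proof of exact augmented Lagrangian duality\\
for mixed integer convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bhardwaj, Narayanan and Pathapati showed that a norm penalty of finite weight
closes the duality gap of a linearly constrained mixed integer convex program,
provided that the feasible integer parts are bounded or that a recession
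condition holds. We derive their theorem from two inequalities. The first bounds
the distance to the feasible set by the constraint violation, and is proved by
moving the generators of a polyhedron. The second bounds the gain in objective
value by that distance, and is one application of the definition of convexity.
No value functions, multipliers or limiting arguments are needed. We also recover
their estimate of the penalty parameter for smooth strongly convex objectives,
and show that its implied constant has to depend on the constraints. Together
with a theorem of Averkov, the same argument shows that both hypotheses can be
dropped.
\end{abstract}

\section{Introduction}\label{sec:intro}
Let $X$ be the set of mixed integer points of a rational polyhedron, let $f$ be a
convex function, and consider the problem
\[
  \textbf{(MICP)}\qquad \zIP=\inf\{f(x): Ax=b,\ x\in X\}.
\]
Moving the equations into the objective with a linear price gives a lower bound
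on $\zIP$. Because of the integrality constraints, even the best such bound can
be strict. The sharp augmented Lagrangian dual also charges for the norm of the
violation:
\[
  z^{LD+}_\rho=\sup_{\lambda\in\R^m}\ \inf_{x\in X}\
  \bigl(f(x)+\lambda^\top(b-Ax)+\rho\norm{b-Ax}\bigr)\le \zIP .
\]
One says that (MICP) has an \emph{exact penalty representation} if equality holds
for some finite $\rho>0$.

Boland and Eberhard \cite{BE} obtained exactness for bounded pure integer linear
programs. Feizollahi, Ahmed and Sun \cite{FAS} proved it for mixed integer linear
programs, and Gu, Ahmed and Dey \cite{GAD} for convex quadratic objectives.
Bhardwaj, Narayanan and Pathapati \cite{BNP} reached general convex objectives
under either of two boundedness hypotheses, and theirs is the theorem reproved
here. Lefebvre and Schmidt \cite{LS} subsequently treated nonlinear and nonconvex
problems under compactness and regularity assumptions.

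The proof in \cite{BNP} studies the value function of (MICP). Multipliers of the
continuous relaxation reduce the question to small perturbations of $b$. Lower
semicontinuity then eliminates the infeasible and the suboptimal integer
assignments, and the KKT conditions give a slope for each assignment that
remains. A different route to exact penalties is classical in continuous
optimization: penalize the distance to the feasible set, as in Clarke
\cite[Proposition 2.4.3]{Clarke}, and bound that distance by the violation, as in
Hoffman \cite{Hoffman}. Peng, Kasimbeyli, Flores-Baz\'an and Yao \cite{PKFY},
whose work is the closest to ours in approach, formulate this principle for sharp
Lagrangians over arbitrary sets. Their Theorem 6.8 takes a global error bound and
a lower Lipschitz property as hypotheses, and their Theorems 7.2 and 7.4 treat
linear and Lipschitz objectives on finite unions of polyhedra. In the setting of
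\cite{BNP}, however, $X$ need not be a finite union of polyhedra and $f$ need not
be Lipschitz on the feasible set.

We follow the second route and show that both of its ingredients have short
direct proofs in this setting. The error bound holds on all of $X$, so small and
large violations need not be distinguished, and the two hypotheses of \cite{BNP}
need never be transferred to a perturbed problem. They serve only to cover the
feasible set by finitely many convex sets on which $f\ge\zIP$. The existence
proof uses no duality theorem, no derivatives and no attainment of optima.

Section~\ref{sec:prelim} fixes the setting and lists the textbook facts that are
used. Section~\ref{sec:results} states the results, and Section~\ref{sec:proofs}
proves them.

\section{Preliminaries}\label{sec:prelim}
Throughout, $n=n_1+n_2$, the function $f:\R^n\to\R$ is convex, and
\[
  X=\{x\in\Z^{n_1}\times\R^{n_2}: Ex\le e\},\qquad F=\{x\in X: Ax=b\},
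\]
where $A,E,b,e$ are rational and $A$ has $m\ge1$ rows. We assume that
$F\ne\emptyset$ and $\zIP>-\infty$. The further standing assumptions of
\cite{BNP} (full rank, differentiability of $f$, and existence of optimal
solutions to the problem and its relaxation) are not imposed.

We call $\rho$ \emph{exact} if
\begin{equation}\label{eq:exact}
  f(x)+\rho\norm{b-Ax}\ge\zIP\qquad\text{for all }x\in X.
\end{equation}
An exact $\rho$ satisfies $z^{LD+}_\rho=\zIP$, with the supremum attained at
$\lambda=0$, and every larger value is exact too. Our norms are Euclidean unless
marked otherwise. By equivalence of norms, the existence statements hold for
every norm penalty.

Apart from the continuity of finite convex functions, the existence proof relies
on two standard facts.
\begin{itemize}
\item[(F1)] A nonempty rational polyhedron is the sum of a polytope and a cone
generated by finitely many integer vectors (Minkowski--Weyl; see
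\cite[Sections 7.2 and 16.2]{Schrijver}).
\item[(F2)] If two closed convex sets have no common nonzero direction of
recession, then their intersection is bounded
\cite[Corollary 8.3.3 and Theorem 8.4]{Rock}.
\end{itemize}

\subsection{Notation}
The subscripts $I$ and $C$ select the integer and the continuous coordinates of a
vector, or the corresponding columns of a matrix. We write
$F_R=\{x\in\R^n:Ax=b,\ Ex\le e\}$. For $z\in\Z^{n_1}$, the \emph{slice}
$F_z=\{x\in F:x_I=z\}$ is a polyhedron, possibly empty. The recession cone of a
closed convex set $D$ is $\rec(D)$, and $\rec(f)$ is the recession cone shared by
all nonempty sublevel sets of $f$.

A differentiable $f$ is \emph{$L$-smooth} if $\nabla f$ is $L$-Lipschitz. It is
\emph{$\mu$-strongly convex}, where $\mu>0$, if
$f(y)\ge f(x)+\nabla f(x)^\top(y-x)+\frac{\mu}{2}\norm{y-x}^2$ for all
$x,y$.\footnote{This is the inequality used in the proofs of \cite{BNP}, where
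the definition is stated as $\norm{\nabla f(x)-\nabla f(y)}\ge\mu\norm{x-y}$. The
two agree for convex $f$. The latter condition makes $\nabla f$ injective with
closed range, hence bijective by invariance of domain. Its inverse $\nabla f^*$
is then $1/\mu$-Lipschitz, which is equivalent to $\mu$-strong convexity
\cite[Proposition 12.60]{RW}.}
If $f$ has both properties, then $\mu\le L$, and for an arbitrary fixed
$\bar x\in F$ we define, as in \cite{BNP},
\[
  \gamma=2\norm{\nabla f(0)}
   +\sqrt{\norm{\nabla f(0)}^2+2\mu\bigl(f(\bar x)-f(0)\bigr)},
  \qquad
  \beta=\max_B\norm{B^{-1}}_{\mathrm{Frob}} .
\]
Here $B$ ranges over the invertible square submatrices of
$G=[\,A_C^\top\ \ {-A_C^\top}\ \ {-E_C^\top}\,]$. Statements that involve $\beta$
presuppose that $G$ has such a submatrix.

\section{Main results}\label{sec:results}
The first theorem is the main result of Bhardwaj, Narayanan and Pathapati
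\cite[Theorem 3.3]{BNP}, with the constant in its quantitative part made precise.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[\textup{(a)}] If there is an $M$ with $\norm{x_I}_\infty\le M$ for all
$x\in F$, then \textup{(MICP)} has an exact penalty representation.
\item[\textup{(b)}] If $\rec(f)\cap\rec(F_R)=\{0\}$, then \textup{(MICP)} has an
exact penalty representation.
\item[\textup{(c)}] There is a constant $\kappa>0$, depending only on the
constraints, such that for every $\mu$-strongly convex and $L$-smooth $f$ the
parameter
\[
  \rho=\frac{\kappa L\gamma}{\mu}
      =\frac{\kappa}{\beta}\cdot\frac{L\beta\gamma}{\mu}
      =\mathcal O\Bigl(\frac{L\beta\gamma}{\mu}\Bigr)
\]
is exact. For small violations the factor $\kappa/\beta$ can be omitted:
\begin{equation}\label{eq:local}
  f(x)+\frac{L\beta\gamma}{\mu}\norm{b-Ax}\ge\zIP
  \qquad\text{for all $x\in X$ with }\norm{b-Ax}<1/\kappa .
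\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:constant}
The statement in \cite{BNP} does not say what the constant in
$\mathcal O(L\beta\gamma/\mu)$ may depend on. The estimate derived there is
\eqref{eq:local}, with coefficient $2L\beta\gamma/\mu$ and for sufficiently small
violations. Part (c) contains that estimate, and also gives the global bound with
a constant independent of $f$.

The global bound is false with an absolute constant. For rational
$\varepsilon\in(0,1]$, take
\[
  f(x)=(x_1-1)^2+x_2^2,\qquad X=\{x\in\Z\times\R:x_2\ge0\},\qquad
  2\varepsilon x_1+x_2=\varepsilon .
\]
Feasibility forces $x_1\le0$, so $\zIP=1+\varepsilon^2$, attained at
$\bar x=(0,\varepsilon)$. Here $L=\mu=2$, $\beta=1$ and
$\gamma=4+2\sqrt{1+\varepsilon^2}$, so $L\beta\gamma/\mu<7$. The points $(0,0)$
and $(1,0)$ of $X$ have objective values $1$ and $0$, and residuals $\varepsilon$
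and $-\varepsilon$. Averaging over these two points cancels $\lambda$ and gives
$z^{LD+}_\rho\le\frac12+\rho\varepsilon$. Closing the gap therefore requires
$\rho>1/(2\varepsilon)$.
\end{remark}

The proof of (a) and (b) also shows how to dispense with their hypotheses. This
extension, which we have not seen stated before, relies on a theorem of Averkov
\cite{Averkov}. Neither it nor Averkov's theorem is used for
Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:general}
Under the assumptions of Section~\ref{sec:prelim} alone, \textup{(MICP)} has an
exact penalty representation.
\end{theorem}

\section{Proofs of the Theorems}\label{sec:proofs}
\subsection{Preliminary Lemmas}
The first lemma is a mixed integer form of Hoffman's bound \cite{Hoffman}. It is
a close relative of the proximity theorems of Blair and Jeroslow \cite{BJ} and of
Cook, Gerards, Schrijver and Tardos \cite{CGST}, and we claim no novelty for the
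statement. The proof uses none of these results. Its first step is the
decomposition of Meyer \cite{Meyer}, which we derive in full.

\begin{lemma}\label{lem:repair}
There is a $\kappa>0$, depending only on the constraints, such that for every
$x\in X$ some $y\in F$ satisfies $\norm{x-y}\le\kappa\norm{b-Ax}$.
\end{lemma}

\begin{proof}
Let $S$ be the set of points with $x_I\in\Z^{n_1}$ in the rational polyhedron
\[
  P=\{(x,t)\in\R^{n+1}: Ex\le e,\ \norm{b-Ax}_\infty\le t\}.
\]
Call the last coordinate $h(p)$ of a vector $p$ its \emph{height}. Heights are
nonnegative on $P$, and the points of $S$ of height zero form $F\times\{0\}$. Fix
one such point $\bar p$.

By (F1), $P=Q+\cone\{r_1,\dots,r_s\}$ with $Q$ a polytope and each $r_j$
integral. Necessarily $h(r_j)\ge0$. The polytope $Q'=Q+\sum_j[0,1]\,r_j$ lies in
$P$, so $Q'\cap S$ is a union of finitely many polytopes, one for each value of
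$x_I$ that occurs. Call them \emph{pieces}. Removing from $p\in S$ the integer
parts of its coefficients on the $r_j$ leaves a point of $Q'\cap S$. Hence every
$p\in S$ can be written as
\begin{equation}\label{eq:decomp}
  p=\sum_i\alpha_iv_i+\sum_jk_jr_j,\qquad
  \alpha_i\ge0,\quad\sum_i\alpha_i=1,\quad k_j\in\Z_+,
\end{equation}
where the $v_i$ are the vertices of a single piece.

We now move each \emph{generator} $g$, meaning a vertex of a piece or one of the
$r_j$, to a vector $g'$ of height zero. Generators of height zero stay where they
are. An $r_j$ of positive height goes to $0$. A vertex of positive height goes to
a vertex of height zero of the same piece if there is one, and to $\bar p$
otherwise. There are finitely many generators and only those of positive height
move, so some $\kappa>0$ satisfies
\[
  \norm{g-g'}\le\kappa\,h(g)\qquad\text{for every generator }g.
\]

Given $x\in X$, write $p=(x,\norm{b-Ax})\in S$ as in \eqref{eq:decomp}, and put
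$p'=\sum_i\alpha_iv_i'+\sum_jk_jr_j'$. The first sum lies in the piece or equals
$\bar p$, and the second is an integer vector in $\rec(P)$. Thus $p'\in S$. Since
$h(p')=0$, we have $p'=(y,0)$ with $y\in F$, and
\[
  \norm{x-y}\le\norm{p-p'}
  \le\kappa\Bigl(\sum_i\alpha_ih(v_i)+\sum_jk_jh(r_j)\Bigr)
  =\kappa\,h(p)=\kappa\norm{b-Ax}. \qedhere
\]
\end{proof}

The second lemma takes the place of Lipschitz continuity. Its auxiliary point is
a familiar device, which appears in the usual proof that convex functions are
locally Lipschitz and in Robinson's error bound \cite{Robinson}.

\begin{lemma}\label{lem:convex}
Let $D\subseteq\R^n$ be a nonempty convex set on which $f\ge\zIP$. Then there is
a $K\ge0$ such that $f(x)+K\norm{x-y}\ge\zIP$ for all $x\in\R^n$ and $y\in D$.
\end{lemma}

\begin{proof}
Fix $a\in D$ and let $K=\max\{f(w)-\zIP:\norm{w-a}\le1\}$. We may assume that
$t=\norm{x-y}$ is positive. The point $w=a+(y-x)/t$ satisfies $\norm{w-a}=1$ and
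\[
  \frac{x+tw}{1+t}=\frac{y+ta}{1+t}\in D .
\]
By convexity, $(1+t)\zIP\le f(x)+tf(w)\le f(x)+t(\zIP+K)$. Now subtract $t\zIP$.
\end{proof}

\begin{corollary}\label{cor:cover}
If $F$ is covered by finitely many convex sets on each of which $f\ge\zIP$, then
some finite $\rho$ is exact.
\end{corollary}

\begin{proof}
Let $K$ be the largest of the constants that Lemma~\ref{lem:convex} gives for the
nonempty sets of the cover. For $x\in X$, the point $y$ of Lemma~\ref{lem:repair}
lies in one of these sets, so
\[
  f(x)+K\kappa\norm{b-Ax}\ge f(x)+K\norm{x-y}\ge\zIP. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Every slice is a convex set on which $f\ge\zIP$.

\medskip\noindent\emph{Part} (a). The finitely many slices $F_z$ with
$\norm{z}_\infty\le M$ cover $F$. Apply Corollary~\ref{cor:cover}.

\medskip\noindent\emph{Part} (b). Fix $\bar x\in F$. By (F2), there is an $M$
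such that every $x\in F_R$ with $f(x)\le f(\bar x)$ has $\norm{x}_\infty<M$.
Hence $f>f(\bar x)\ge\zIP$ on each of the convex sets $\{x\in F_R:x_i\ge M\}$ and
$\{x\in F_R:x_i\le-M\}$, $i\in I$. These sets and the slices $F_z$ with
$\norm{z}_\infty\le M$ cover $F$. Apply Corollary~\ref{cor:cover}.

\medskip\noindent\emph{Part} (c). Let $\kappa$ be as in Lemma~\ref{lem:repair},
and put $\eta=\norm{\nabla f(0)}$. If $f(w)\le f(\bar x)$, then strong convexity
gives $\frac\mu2\norm{w}^2-\eta\norm{w}\le f(\bar x)-f(0)$. Solving this
quadratic inequality yields $\eta+\mu\norm{w}\le\gamma$, and therefore
\[
  \norm{\nabla f(w)}\le\eta+L\norm{w}\le L\gamma/\mu .
\]
We claim that
\begin{equation}\label{eq:slope}
  f(x)+\frac{L\gamma}{\mu}\norm{x-y}\ge\zIP
  \qquad\text{for all }x\in\R^n,\ y\in F.
\end{equation}
This is clear if $f(x)\ge\zIP$. Otherwise the segment $[x,y]$ contains a point
$w$ with $f(w)=\zIP\le f(\bar x)$, and the claim follows from
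$f(x)\ge f(w)-\norm{\nabla f(w)}\,\norm{x-w}$. By \eqref{eq:slope} and
Lemma~\ref{lem:repair}, the parameter $\kappa L\gamma/\mu$ is exact.

It remains to prove \eqref{eq:local}, which we do by the standard computation of
a Hoffman constant. Let $x\in X\setminus F$ satisfy $\norm{b-Ax}<1/\kappa$.
Lemma~\ref{lem:repair} gives a point of $F$ at distance less than $1$ from $x$,
and this point must have integer part $x_I$. So the slice $F_{x_I}$ is nonempty.
Let $y$ be the point of this slice nearest to $x$. The normal cone of a
polyhedron is generated by its active constraints, so
\[
  y_C-x_C=A_C^\top(\lambda^+-\lambda^-)-E_C^\top\pi,
  \qquad\lambda^+,\lambda^-,\pi\ge0,
\]
where $\pi$ is supported on the inequalities that are tight at $y$. By
Carath\'eodory's theorem, we may assume that the columns of $G$ with nonzero
coefficients are linearly independent. Then $\lambda^+$ and $\lambda^-$ have
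disjoint supports, and the nonzero coefficients are obtained by applying the
inverse of a square submatrix of $G$ to a subvector of $y_C-x_C$. Thus
$\lambda=\lambda^+-\lambda^-$ satisfies $\norm{\lambda}\le\beta\norm{x-y}$.
Taking the inner product of the last display with $y_C-x_C$, and using $y_I=x_I$,
we obtain
\[
  \norm{x-y}^2=\lambda^\top(b-Ax)-\pi^\top(e-Ex)
  \le\beta\,\norm{x-y}\,\norm{b-Ax}.
\]
Hence $\norm{x-y}\le\beta\norm{b-Ax}$, and \eqref{eq:slope} gives
\eqref{eq:local}. For $x\in F$, inequality \eqref{eq:local} is immediate. \qed

\subsection{Proof of Theorem~\ref{thm:general}}
A closed convex set is \emph{$T$-free} if its interior does not meet the set $T$.
Averkov \cite{Averkov} proved the following: if $n_1\ge1$ and $T$ is the
intersection of $\Z^{n_1}\times\R^{n_2}$ with a convex set, then every
full-dimensional, inclusion-maximal $T$-free set is a polyhedron with at most
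$2^{n_1}$ facets.

The set $O=\{x\in\R^n:f(x)<\zIP\}$ is open, convex and disjoint from $F$. If
$n_1=0$ or $O=\emptyset$, then Corollary~\ref{cor:cover} applies with the single
set $F_R$. Otherwise, Zorn's lemma extends $O$ to a maximal open convex set $O^*$
disjoint from $F$. The closure of $O^*$ is a full-dimensional maximal $F$-free
set with interior $O^*$. By Averkov's theorem, $\R^n\setminus O^*$ is a union of
at most $2^{n_1}$ closed halfspaces. These halfspaces cover $F$ and do not meet
$O$, so Corollary~\ref{cor:cover} applies. \qed

\subsection{Special Cases: Linear and Quadratic Objectives}
The existence statements of \cite[Theorems 3.1 and 3.2]{BNP}, which have separate
proofs there, follow without Averkov's theorem. If $f(x)=c^\top x$, then
Lemma~\ref{lem:repair} gives, for each $x\in X$, a point $y\in F$ with
\[
  c^\top x\ge c^\top y-\norm{c}\,\norm{x-y}\ge\zIP-\kappa\norm{c}\,\norm{b-Ax},
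\]
so $\rho=\kappa\norm{c}$ is exact. A convex quadratic objective with bounded
integer variables is an instance of Theorem~\ref{thm:main}(a).

\end{document}
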